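# Existence and Sorting in Matching Markets with Signaling, without Supermodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competitive signaling equilibria that pass Criterion D1 in large one-to-one matching markets with unrestricted transfers. First, if senders can attach costless messages to their signals, an equilibrium exists for arbitrary compact type spaces and continuous utilities, provided that utilities are monotone and unbounded in money and the mutually acceptable contracts form a bounded set. Messages are unnecessary in the usual single-crossing model and in a class of multidimensional models. Second, we find the counterpart of Becker's sorting condition for smooth one-dimensional quasilinear markets with output $v$, signaling cost $c$, and surplus concave in the signal. A positively assortative equilibrium exists for all type distributions, outside options and minimum signal levels if and only if $(c_s-v_s)^+/v_z$ is non-increasing in the receiver's type. Third, without a sorting condition, D1 need not determine even the direction of sorting. We construct a smooth market with both a positively and a negatively assortative equilibrium.

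## 1 Introduction

A worker's schooling affects both her wage and which firm hires her. Han, Sam and Shin (2024, henceforth HSS) combine the two effects in the notion of a competitive signaling equilibrium (CSE). For one-dimensional types, quasilinear utilities and supermodular output, they establish existence and uniqueness of a CSE that passes Criterion D1. Supermodularity implies that agents match by rank, after which the separating equilibrium is the solution of a differential equation.

That first step is unavailable when the firms that value schooling most are not those that value ability most, or when types have several dimensions. Signals then depend on the matching, and the matching depends on the signals. We ask whether an equilibrium still exists, who matches with whom, and whether D1 still gives a single prediction. Throughout, the transfer within a match is unrestricted.

**Existence.** Theorem 1 gives a D1 equilibrium for arbitrary compact type spaces on both sides and any finite number of signals. It uses no order, single crossing, differentiability or quasilinearity. Utilities must be continuous, and monotone and unbounded in money, and the mutually acceptable contracts must form a bounded set. Senders may randomize and send costless messages. Example 1 shows that messages cannot be dropped at this level of generality.

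**Separation.** Theorem 2 identifies two environments in which messages play no role and every equilibrium is fully separating. One has atomless one-dimensional senders with single crossing and receivers who prefer higher types. The other has multidimensional senders, a bilinear interaction between signals and types, and monotone, strictly quasiconvex receiver utility. In both, the receivers may differ from one another in any way.

**Sorting.** Let receiver $x$ obtain output $v(x,s,z)$ from sender $z$, who takes action $s$ at cost $c(s,z)$. Under smoothness and concavity assumptions, Theorem 3 shows that the condition for positive sorting is

$$v_{xz}\,(c_s-v_s)+v_{xs}\,v_z\ \ge\ 0\qquad\text{wherever } c_s>v_s. \tag{1}$$

It is necessary and sufficient for a positively assortative equilibrium to exist for all type distributions, outside options and minimum actions. A strict version makes every equilibrium positively assortative. If output also increases in $x$, the matching and the actions are then unique (Theorem 4). Condition (1) is weaker than supermodularity and involves the sender's cost, so signaling can reverse the complete-information matching (Example 2).

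**Multiplicity.** Theorem 5 constructs a smooth single-crossing market with uniformly distributed types and two fully separating D1 equilibria. The best sender matches with the highest receiver in one and with the lowest receiver in the other.

### 1.1 Related literature

With a single receiver or identical receivers, D1 (Banks and Sobel 1987; Cho and Kreps 1987) selects the Riley (1979) outcome of the Spence (1973) model. See Cho and Sobel (1990) and Ramey (1996). Hoppe, Moldovanu and Sela (2009), Hopkins (2012) and HSS introduce heterogeneous partners under assumptions that force matching by rank. Prizes are also assigned by rank in the tournaments of Frankel and Kartik (2026). HSS is the closest paper. It treats binding wage floors and ceilings, which we do not. Evaluated along the rank matching, our sorting index is the right-hand side of its differential equation.

Under complete information, stable matchings exist for general type spaces (Gretsky, Ostroy and Zame 1992; Nöldeke and Samuelson 2018). Under adverse selection, Gale (1992, 1996) studies refined Walrasian equilibria with finitely many types and rationing. Guerrieri, Shimer and Wright (2010) and Azevedo and Gottlieb (2017) prove existence with identical uninformed agents and zero profits. Our existence proof borrows the device of placing a small artificial mass of traders on every contract, used by Gale, by Dubey and Geanakoplos (2002), and by Azevedo and Gottlieb. We select those traders' types inside the fixed point, which yields D1, and we clear the market for heterogeneous receivers without rationing. The use of cheap talk to obtain existence in infinite signaling games is due to Manelli (1996).

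Assumption 2 below is a local sorting condition of the kind used by Engers and Fernandez (1987) and by Guerrieri, Shimer and Wright. Proposition 2 is the matching counterpart of the Pareto-dominant zero-profit outcome of Engers (1987). Quinzii and Rochet (1985) study multidimensional signaling with identical firms.

Counterparts of Becker's (1973) condition are known for random search (Shimer and Smith 2000), imperfectly transferable utility (Legros and Newman 2007) and directed search (Eeckhout and Kircher 2010). To our knowledge, no necessary and sufficient condition has been given for signaling.

## 2 Competitive signaling equilibrium

Sender types lie in a compact metric space $Z$ and receiver types in a compact metric space $X$. The populations are finite nonzero Borel measures $G$ and $H$ with full support. A sender takes an action in a nonempty closed set $S\subset\mathbb R^k$, and her partner responds with a reaction, or transfer, $t\in\mathbb R$. Their utilities are $u(t,s,z)$ and $g(t,s,z,x)$. Unmatched agents get zero.

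**Assumption 1.** (i) $u$ and $g$ are continuous. As functions of $t$, $u$ is an increasing bijection of $\mathbb R$ and $g$ is a decreasing bijection of $\mathbb R$. (ii) The set
$$K=\{(t,s): u(t,s,z)\ge0\text{ and } g(t,s,z,x)\ge 0\text{ for some }(z,x)\}$$
is bounded, and hence compact.

Let $U:Z\to\mathbb R_+$ be a continuous payoff function for senders. Define the reservation reaction $r(s,z)$ by $u(r(s,z),s,z)=U(z)$, and put
$$\tau(s)=\min_{z\in Z} r(s,z),\qquad A(s)=\arg\min_{z\in Z} r(s,z).$$
Both $r$ and $\tau$ are continuous. We have $u(\tau(s),s,z)\le U(z)$, with equality exactly when $z\in A(s)$.

If $s$ is chosen in equilibrium, incentive compatibility forces its reaction to be $\tau(s)$ and the types who choose it to lie in $A(s)$. If $s$ is off the path, Criterion D1 removes $z$ when some other type strictly gains from every reaction at which $z$ weakly gains. The surviving types are exactly $A(s)$.

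For a belief $\nu\in\Delta(Z)$, write $V(x,s,\nu)=\int g(\tau(s),s,z,x)\,d\nu(z)$. Given receiver payoffs $\Pi$, call $(s,\nu)$ *admissible* if
$$\nu(A(s))=1\qquad\text{and}\qquad V(x,s,\nu)\le\Pi(x)\ \text{ for all }x\in X.$$
The inequality says that, under belief $\nu$, no reaction to $s$ makes both a sender and a receiver strictly better off.

A *matching* is a finite measure $\gamma$ on $X\times S\times\Delta(Z)$. At a point $(x,s,\nu)$, receiver $x$ pays $\tau(s)$ to a sender with action $s$ whose type has distribution $\nu$. The matched populations are the $X$-marginal $\gamma_X$ and $\gamma_Z=\int\nu\,d\gamma$.

**Definition 1.** A *D1 CSE*, or simply an *equilibrium*, consists of continuous functions $U,\Pi\ge0$ and a matching $\gamma$ such that:

- **(E1)** $\gamma_Z\le G$, $\gamma_X\le H$, and $\int U\,d(G-\gamma_Z)=\int\Pi\,d(H-\gamma_X)=0$.
- **(E2)** At every $(x,s,\nu)\in\operatorname{supp}\gamma$, the pair $(s,\nu)$ is admissible and $V(x,s,\nu)=\Pi(x)$.
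- **(E3)** For every $s\in S$ there is a belief $\nu$ such that $(s,\nu)$ is admissible.

Senders who take the same action may split into groups by sending costless messages. We label each message by the posterior $\nu$ that it induces, so Bayes' rule holds by construction. If $\nu$ is $\gamma$-almost surely a function of $s$, the equilibrium is *message-free*.

A message-free equilibrium is the distributional form of the HSS equilibrium with D1 beliefs and unrestricted reactions. The distributional form lets identical agents behave differently. We also allow unmatched receivers to take part in deviations.

Let $\Sigma\subset X\times S\times Z$ be the support of the joint distribution of $(x,s,z)$ induced by $\gamma$. We call $s$ *used*, and say that $x$ *hires at* $s$, if $(x,s,z)\in\Sigma$ for some $z$. By (E2), a used action satisfies $(\tau(s),s)\in K$, so $\Sigma$ is compact. By (E1), continuity and full support, every type with a positive payoff appears in some point of $\Sigma$.

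## 3 Existence and separation

**Theorem 1 (Existence).** *Under Assumption 1, a D1 CSE, possibly with costless messages, exists.*

The theorems are proved in the appendix. The next assumption says that a sender can distinguish herself locally from the types that a given receiver values less.

**Assumption 2.** For every $(t,s,z,x)$ and $\varepsilon>0$ there is $(t',s')\in\mathbb R\times S$ within $\varepsilon$ of $(t,s)$ such that $u(t',s',z)>u(t,s,z)$, while $u(t',s',y)\le u(t,s,y)$ for every $y$ in
$$L=\{y\in Z: g(t,s,y,x)\le g(t,s,z,x)-\varepsilon\}.$$

**Proposition 1.** *Under Assumptions 1 and 2, every equilibrium satisfies*
$$g(\tau(s),s,z,x)\le\Pi(x)\qquad\text{for all }x\in X,\ s\in S,\ z\in A(s). \tag{2}$$
*If $(x,s,z)\in\Sigma$, then $z\in A(s)$ and (2) holds with equality.*

**Proof.** Fix $x$, $s$ and $z\in A(s)$. Let $t=\tau(s)$ and take $(t',s')$ from Assumption 2. Since $u(t',s',z)>U(z)$, we have $t'>\tau(s')$. Each $y\in A(s')$ therefore satisfies $u(t',s',y)>U(y)\ge u(t,s,y)$, so $y\notin L$. By (E3), at least one such $y$ has $g(t',s',y,x)\le\Pi(x)$. For this $y$,
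$$g(t,s,z,x)<\Pi(x)+\varepsilon+g(t,s,y,x)-g(t',s',y,x).$$
Letting $\varepsilon\to0$ gives (2), by uniform continuity on compact sets. By (E2), almost every matched triple has $z\in A(s)$ and equality in (2). Both properties are closed, so they hold on $\Sigma$. ∎

Thus no sender subsidizes another. With quasilinear senders, each equilibrium is the Riley outcome at its own profit levels.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and $u=t-c(s,z)$. Fix an equilibrium. Consider an allocation that either leaves type $z$ out or assigns her a triple $(t,s,x)$ with $g(t,s,z,x)\ge\Pi(x)$. If it is incentive compatible and individually rational for senders, then no type $z$ gets more than $U(z)$.*

**Proof.** The assigned contracts lie in $K$, so the senders' payoff $\tilde U$ is continuous. Suppose that $\tilde U-U$ has a maximum $\delta>0$ at $z$, who is assigned $(t,s,x)$. For every $y$,
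$$U(y)+c(s,y)\ \ge\ \tilde U(y)+c(s,y)-\delta\ \ge\ t-\delta,$$
with equality at $y=z$. Hence $z\in A(s)$ and $\tau(s)<t$, which contradicts (2). ∎

**Theorem 2 (Separation).** *Suppose that Assumption 1 and one of the following hold.*

*(a) $Z$ is a real interval, $G$ is atomless, $S=[s_0,\infty)$, and $g$ is strictly increasing in $z$. Whenever $s'>s$ and type $y$ weakly prefers $(t',s')$ to $(t,s)$, every type $z>y$ strictly prefers it.*

*(b) $Z\subset\mathbb R^k$ is convex, $G$ has a Lebesgue density, $S=\mathbb R^k_+$, and $u=t-c_0(s)+s\cdot z$. The function $g$ is non-decreasing and strictly quasiconvex in $z$.*

*Then Assumption 2 holds, and every equilibrium is message-free and fully separating. That is, there is an injective function $\sigma$, defined for almost every matched sender, such that almost every match has the form $(x,\sigma(z),\delta_z)$. In case (a), $A$ is non-decreasing in the stronger set order, and $z=\max A(s)$ for every $(x,s,z)\in\Sigma$.*

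The stronger set order means that $\max A(s)\le\min A(s')$ for $s<s'$. Together with Theorem 1, case (a) gives a separating D1 equilibrium without quasilinearity and without any order on receivers.

Case (b) covers, for example, a vector $\theta$ of positive abilities in a box, costs $\sum_j s_j/\theta_j$, and output $a_0(x,s)+\sum_j a_j(x,s)\theta_j$ with $a_j>0$ for $j\ge1$, provided Assumption 1 holds. To see this, set $z_j=-1/\theta_j$.

**Example 1.** Messages cannot be removed from Theorem 1. Let $Z=X=\{-1,1\}$, with mass $1/2$ on each sender type and mass $2$ on each receiver type. Let $S=\mathbb R$, $u=t-|s|+sz/2$ and $g=\mathbf 1\{x=z\}-t$. Assumptions 1 and 2 hold, and $\Pi=0$ because both receiver types are in excess supply. By (2), $\tau\ge1$, so $U\ge1$ and all senders match. Equality in (2) then forces $x=z$, $\tau(s)=1$ and $s=0$ in every match. The two sender types take the same action and are nevertheless sorted.

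## 4 Sorting

We now fix an output function $v(x,s,z)$ and a cost function $c(s,z)$. They are defined for $s\ge0$ and for $x$ and $z$ in nondegenerate compact intervals $X^\circ$ and $Z^\circ$.

**Assumption 3.** (i) $v$ and $c$ are twice continuously differentiable, and $v_z>0$. (ii) $c$ is non-increasing in $z$, and $c(s',z)-c(s,z)$ is strictly decreasing in $z$ for $s'>s$. (iii) $v-c$ is concave in $s$ and tends to $-\infty$ as $s\to\infty$, uniformly in $(x,z)$.

A *market* for $(v,c)$ consists of the following:

- a measure $H$ with compact support $X\subset X^\circ$;
- an atomless measure $G$ whose support is an interval $Z=[\underline z,\bar z]\subset Z^\circ$;
- a minimum action $s_0\ge0$, such as compulsory schooling, so that $S=[s_0,\infty)$;
- a constant $\kappa$, which fixes the value of matching relative to the outside options.

Utilities are $u=t-c(s,z)$ and $g=v(x,s,z)+\kappa-t$. Every market satisfies Assumption 1 and case (a) of Theorem 2, so it has an equilibrium and all of its equilibria separate.

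An equilibrium is *positively assortative* if $x\le x'$ whenever $(x,s,z),(x',s',z')\in\Sigma$ and $z<z'$. Negative assortativity is defined symmetrically.

### 4.1 The sorting condition

Define the *sorting index*
$$\phi(x,s,z)=\frac{c_s(s,z)-v_s(x,s,z)}{v_z(x,s,z)},\qquad \phi^+=\max\{\phi,0\}.$$
A receiver who hires at a slightly higher action must reimburse its cost $c_s$, and he recovers $v_s$ directly. The index is the improvement in type that he needs in order to break even.

**Theorem 3 (Sorting).** *Suppose that Assumption 3 holds.*

1. *Every market for $(v,c)$ has a positively assortative equilibrium if and only if $\phi^+$ is non-increasing in $x$, or equivalently, if and only if (1) holds.*
2. *If (1) fails, there is a market with two receiver types in which every equilibrium matches all agents and is negatively assortative.*
3. *Every equilibrium of every market is positively assortative if, at all $(s,z)$,*
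$$x<x'\ \text{ and }\ \phi(x',s,z)\ge0\quad\Longrightarrow\quad\phi(x,s,z)>\phi(x',s,z). \tag{3}$$

Reversing the order on $X^\circ$ gives the conditions for negative sorting. Supermodularity of $v$ makes both terms in (1) non-negative. If $v_{xs}=0$, then (1) is Becker's condition $v_{xz}\ge0$ on the region $c_s>v_s$. In general the two complementarities are weighed against each other. Near an interior efficient action, where $c_s=v_s$, a nonzero $v_{xs}$ decides the sign. The weight on $v_{xz}$ is the marginal waste from signaling.

The index describes only local comparisons along an endogenous curve, and receivers' payoffs along that curve need not have increasing differences. The following two lemmas supply the global argument. Put
$$\mu(s)=\max A(s),\qquad P(x,s)=v(x,s,\mu(s))+\kappa-\tau(s).$$
By Proposition 1 and Theorem 2, $P(x,s)\le\Pi(x)$ everywhere, with equality if $x$ hires at $s$.

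**Lemma 1.** *Under Assumption 3, consider an equilibrium with $\gamma\neq0$.*

1. *The matched senders form an interval $[z_\ell,\bar z]$, on which $\gamma_Z=G$.*
2. *$\mu$ is non-decreasing and Lipschitz, $\mu(s_0)=z_\ell$, and $\tau'(s)=c_s(s,\mu(s))$. Hence, wherever $\mu$ is differentiable,*
$$P_s(x,s)=v_z(x,s,\mu(s))\,\big[\mu'(s)-\phi(x,s,\mu(s))\big]. \tag{4}$$
3. *The following hold for almost every $s$. If there is a largest used action $a\le s$ and $x_a$ hires at $a$, then $\mu(a)=\mu(s)$ and $\mu'(s)\le\phi(x_a,s,\mu(s))$. If there is a smallest used action $b\ge s$ and $x_b$ hires at $b$, then $\mu(b)=\mu(s)$ and $\mu'(s)\ge\phi^+(x_b,s,\mu(s))$.*

**Lemma 2.** *Under Assumption 3, an equilibrium is positively assortative if (3) holds for all $x,x'\in X$, all $z\in Z$, and all $s$ in the convex hull of its used actions.*

### 4.2 Uniqueness

**Theorem 4 (Uniqueness).** *Suppose that Assumption 3 and (1) hold and that $v$ is strictly increasing in $x$. In any market, all positively assortative equilibria have the same joint distribution of matched types and actions. Their reaction functions differ by a constant, which is zero if a positive mass of senders stays out. Under (3), these conclusions apply to all equilibria.*

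**Example 2.** Let $X^\circ=Z^\circ=[0,1]$, $s_0=\kappa=0$, and
$$v(x,s,z)=xs+(4-x)z+2x,\qquad c(s,z)=(3-z)s.$$
Under complete information every sender chooses $s=0$. The surplus is then strictly submodular in $(x,z)$, so matching is negatively assortative. Under private information,
$$\phi=1-\frac{1+z}{4-x}$$
is strictly decreasing in $x$. By Theorems 3 and 4, the equilibrium matching is unique and positively assortative for all admissible $G$ and $H$. Signaling reverses the assignment.

### 4.3 Opposite sorting patterns in one market

**Theorem 5 (Multiplicity).** *Let $G$ and $H$ be the uniform probability distribution on $[-1,1]$, and let $s_0=\kappa=0$. There are infinitely differentiable functions $v$ and $c$, satisfying Assumption 3 and $v_s,c_s>0$, for which the market has two fully separating equilibria with all agents matched. In the first, sender $z$ matches with receiver $z$. In the second, she matches with receiver $-z$. In both, the lowest sender gets zero and every receiver has a unique optimal partner.*

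This cannot happen in a complete-information market with transferable utility, because any stable payoffs there support every stable matching. Nor can it happen with identical receivers, who would all share the same optimal partners.

The multiplicity does not come from freedom in beliefs. Each D1 set $A(s)$ in the construction is a singleton, and Proposition 2 applies to both equilibria. It comes from feedback. The partners of low types determine how much higher types must signal, and those signals determine which receivers bid most for the higher types.

## 5 Concluding remarks

Supermodularity has served three purposes in the theory of matching with signaling. With unrestricted transfers, existence does not need it. For sorting it can be replaced by condition (1), which is exact under Assumption 3. For uniqueness some restriction on receivers is indispensable, even with one-dimensional single-crossing senders.

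Two cases remain outside the analysis. A binding wage ceiling obstructs the price adjustment used in Theorem 1 and the small deviations used in Proposition 1. In addition, senders here care about a partner only through his reaction, which excludes markets where both sides signal.

# Appendix

## A Proof of Theorem 1

We use the Kakutani–Fan–Glicksberg theorem: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. Measures carry the weak topology.

Let $S_1\subset S_2\subset\cdots$ be nonempty finite sets with dense union in $S$. Choose $\varepsilon_n>0$ so that $\delta_n:=|S_n|\varepsilon_n$ is less than $H(X)$ and tends to zero. Write $\eta$ for staying out.

**Step 1: an auxiliary economy.** Fix $n$. By Assumption 1 and compactness, there is $t_0$ such that $u(t_0,s,z)<0$ on $S_n\times Z$. There is also $M>|t_0|$ such that, on $S_n\times Z\times X$,
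$$g(M,\cdot)<0,\qquad \min g(-M,\cdot)>\max\{0,\ \max g(t_0,\cdot)\}.$$

A state consists of:

- prices $p\in[-M,M]^{S_n}$;
- measures $(\alpha_s)_{s\in S_n\cup\{\eta\}}$ on $Z$ that sum to $G$;
- measures $(\beta_s)_{s\in S_n\cup\{\eta\}}$ on $X$ that sum to $H$;
- distributions $\lambda_s\in\Delta(Z)$, for $s\in S_n$, of artificial senders.

The states form a compact convex set. The belief and the excess demand at $s$ are
$$\nu_s=\frac{\alpha_s+\varepsilon_n\lambda_s}{\alpha_s(Z)+\varepsilon_n},\qquad e_s=\beta_s(X)-\alpha_s(Z)-\varepsilon_n.$$
Both are continuous in the state.

Option $s$ gives sender $z$ the payoff $u(p_s,s,z)$ and receiver $x$ the payoff $\int g(p_s,s,z,x)\,d\nu_s$. Option $\eta$ gives zero. Let $U_n$ and $\Pi_n$ be the maximal payoffs, and define $r_n,\tau_n,A_n$ from $U_n$ as in Section 2.

Map a state to the set of states $(p',\alpha',\beta',\lambda')$ such that $p'$ maximizes $\sum_s p'_se_s$, the measures $\alpha'$ and $\beta'$ assign types to optimal options, and $\lambda'_s$ minimizes $\int r_n(s,z)\,d\lambda'_s$. Each component optimizes, over a fixed compact convex set, a function that is affine in that component and jointly continuous with the state. For $\alpha'$ and $\beta'$ this function is the total payoff. Hence there is a fixed point.

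All markets clear at the fixed point. If $e_s>0$, then $p_s=M$ and so $\beta_s=0$, a contradiction. If $e_s<0$, then $p_s=-M$. Every receiver then chooses an action priced below $t_0$, and real senders avoid all such actions. Since no excess demand is positive, $H(X)\le\delta_n$, again a contradiction.

Call $s\in S_n$ *active* if $\alpha_s\ne0$. We always have $p_s\le\tau_n(s)$. If $s$ is active, equality holds and $\alpha_s$ is concentrated on $A_n(s)$. Thus, for every $s\in S_n$ and $x\in X$,
$$\nu_s(A_n(s))=1,\qquad \int g(\tau_n(s),s,z,x)\,d\nu_s\le\Pi_n(x). \tag{A1}$$
If $s$ is active, some receiver chooses it, and therefore $(p_s,s)\in K$.

**Step 2: the limit.** Let $\hat\Pi_n$ be the receiver's maximal payoff from $\eta$ and the active actions. Receivers who choose inactive actions have mass at most $\delta_n$, so
$$H(\{\hat\Pi_n\ne\Pi_n\})\le\delta_n.$$
The corresponding maximum for senders equals $U_n$ almost everywhere, and hence everywhere by continuity and full support.

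Because active contracts lie in $K$, the families $U_n$ and $\hat\Pi_n$ are bounded and equicontinuous. Pass to a subsequence along which $U_n\to U$ and $\hat\Pi_n\to\Pi$ uniformly. Then $\tau_n\to\tau$ uniformly on compact sets.

*Claim.* If $s_n\in S_n$ and $(s_n,\nu_{s_n})\to(s,\nu)$ along a further subsequence, then $(s,\nu)$ is admissible.

By (A1), $\int[U_n(z)-u(\tau_n(s_n),s_n,z)]\,d\nu_{s_n}=0$. The integrands converge uniformly to a non-negative function that vanishes exactly on $A(s)$, so $\nu(A(s))=1$. Next fix $x$. Every neighborhood of $x$ has $H$-measure greater than $\delta_n$ for large $n$. We can therefore choose $x_n\to x$ with $\Pi_n(x_n)=\hat\Pi_n(x_n)$. Taking limits in (A1) at $x_n$ gives $V(x,s,\nu)\le\Pi(x)$, which proves the claim.

Density of $\bigcup S_n$ and compactness of $\Delta(Z)$ now give (E3). Let
$$\gamma_n=\sum_{s\text{ active}}\beta_s\otimes\delta_s\otimes\delta_{\nu_s}.$$
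These measures have bounded mass and are supported in a common compact set, so a subsequence converges to some $\gamma$. Each point of $\operatorname{supp}\gamma$ is a limit of points $(x_n,s_n,\nu_{s_n})\in\operatorname{supp}\gamma_n$. At these points the price is $\tau_n(s_n)$ and the receiver's payoff is $\hat\Pi_n(x_n)$. Together with the claim, this gives (E2).

Finally, market clearing implies that $(\gamma_n)_Z+\alpha_\eta$ and $(\gamma_n)_X+\beta_\eta$ are within $\delta_n$ of $G$ and $H$ in total variation. Moreover, $\int U_n\,d\alpha_\eta=\int\hat\Pi_n\,d\beta_\eta=0$. Taking limits gives (E1). ∎

We will also need the following variant of Step 2.

**Lemma 3.** *Consider economies satisfying Assumption 1 that differ only in the receivers' utility. Suppose that $g_n\to g$ uniformly on compact sets and that their sets $K$ lie in one bounded set. Then any sequence of equilibria $(U_n,\Pi_n,\gamma_n)$ has a subsequence converging to an equilibrium for $g$.*

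**Proof.** Every type with a positive payoff appears in the support of the matching. Hence $U_n$ and $\Pi_n$ are the maxima of zero and the payoffs from the triples $(\tau_n(s),s,\nu)$ in that support. They are bounded and equicontinuous. Take uniform limits of them and a weak limit of $\gamma_n$. As in Step 2, limits of admissible pairs are admissible, and points of the limit support are limits of support points. This gives (E2) and (E3). Condition (E1) passes to the limit directly. ∎

## B Proof of Theorem 2

In each case it suffices to verify Assumption 2 and to find an injective $\sigma$ such that $s=\sigma(z)$ for all $(x,s,z)\in\Sigma$ with $z$ outside a $G$-null set. Almost every posterior $\nu$ is then concentrated on $\sigma^{-1}(s)$.

**Case (a).** Fix $(t,s,z,x)$ and $\varepsilon$. Take $s'>s$ close to $s$, and let $t''$ solve $u(t'',s',z)=u(t,s,z)$. By single crossing, every $y<z$ strictly prefers $(t,s)$ to $(t'',s')$. Since $L$ is a compact subset of $\{y<z\}$, a reaction $t'$ slightly above $t''$ satisfies Assumption 2.

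If $s<s'$, then types in $A(s')$ weakly prefer $(\tau(s'),s')$ to $(\tau(s),s)$, and types in $A(s)$ weakly prefer the reverse. Single crossing gives $\max A(s)\le\min A(s')$.

If $(x,s,z)\in\Sigma$, a higher type in $A(s)$ would violate (2). Hence $z=\max A(s)$, and distinct types use distinct actions. Types that use more than one action span disjoint open intervals of actions, so there are only countably many of them. This defines $\sigma$ outside a null set.

**Case (b).** If $L$ is empty, Assumption 2 is met by raising $t$ slightly. Otherwise $L$ is compact and convex. Monotonicity of $g$ implies that $z$ lies outside the closed convex set $L-\mathbb R^k_+$. Strict separation gives $d\in\mathbb R^k_+$ and a number $\ell$ with $d\cdot z>\ell>d\cdot y$ for all $y\in L$. For small $h>0$, the contract
$$s'=s+hd,\qquad t'=t+c_0(s')-c_0(s)-h\ell$$
satisfies Assumption 2.

Every type with a positive payoff belongs to some $A(s)$. Therefore
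$$U(z)=\max\Big\{0,\ \sup_s\,[\tau(s)-c_0(s)+s\cdot z]\Big\}.$$
So $U$ is convex, and $A(s)$ is the convex set on which $U$ meets its affine minorant with slope $s$. Proposition 1 and strict quasiconvexity give the following fact:

$(\ast)$ If $(x,s,z)\in\Sigma$, then $z$ is not the midpoint of two distinct points of $A(s)$.

Discard the boundary of $Z$, the boundary of the convex set $\{U=0\}$, and the points where $U$ is not differentiable. These are null sets. For any remaining $z$ with $(x,s,z)\in\Sigma$, we have $s=\nabla U(z)$. If $U(z)=0$, then $s=0$ and $A(0)$ contains a neighborhood of $z$, contrary to $(\ast)$. Hence $U(z)>0$.

Suppose that $A(s)$ contains some $y\neq z$. Then $U$ is affine on the segment $[y,z]$ and positive at its midpoint $w$. Thus $(x',s',w)\in\Sigma$ for some $x'$ and $s'$. An affine minorant that meets $U$ at $w$ must meet it along the whole segment. So $y,z\in A(s')$, contrary to $(\ast)$. Hence $A(s)=\{z\}$, and $\sigma=\nabla U$ is injective on the remaining matched types. ∎

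## C Proof of Lemma 1

**Part 1.** Let $z_\ell$ be the lowest sender type in $\Sigma$, and let $s$ be an action that she uses. If $y>z_\ell$ and $U(y)=0$, then
$$r(s,y)=c(s,y)\le c(s,z_\ell)\le\tau(s).$$
This puts $y$ in $A(s)$, contradicting $z_\ell=\max A(s)$. Hence $U>0$ on $(z_\ell,\bar z]$, and (E1) gives the result.

**Part 2.** If $z_\ell>\underline z$, then $U=0$ on $[\underline z,z_\ell]$, so $r(s,y)\ge r(s,z_\ell)$ for $y<z_\ell$. In all cases, therefore, $\mu\ge z_\ell$. By Theorem 2, $\mu$ is non-decreasing and maps the compact set of used actions onto $[z_\ell,\bar z]$. It follows that $\mu$ is continuous, that $\mu(s_0)=z_\ell$, and that $\mu$ is constant on the closure of every interval of unused actions.

For $s<s'$, the definition of $\tau$ gives
$$c(s',\mu(s'))-c(s,\mu(s'))\ \le\ \tau(s')-\tau(s)\ \le\ c(s',\mu(s))-c(s,\mu(s)).$$
Continuity of $\mu$ yields $\tau'(s)=c_s(s,\mu(s))$.

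Suppose that $s<s'$ are used and that $x$ hires at $s$. The inequality $P(x,s')\le P(x,s)$ gives
$$v(x,s',\mu(s'))-v(x,s',\mu(s))\ \le\ \tau(s')-\tau(s)-\big[v(x,s',\mu(s))-v(x,s,\mu(s))\big].$$
The right side is at most a constant times $s'-s$, and $v_z$ is bounded away from zero on compact sets. So $\mu$ is Lipschitz on the used actions. Since it is constant across the gaps, it is Lipschitz on $S$. Equation (4) follows by differentiation.

**Part 3.** Let $s>s_0$ be a point at which $\mu$ is differentiable. If $s$ is used, then $a=b=s$. Any receiver $x$ who hires at $s$ maximizes $P(x,\cdot)$ there, so (4) gives $\phi(x,s,\mu(s))=\mu'(s)\ge0$.

If $s$ is unused, then $\mu'(s)=0$, and $\mu$ is constant on $[a,s]$ and on $[s,b]$. Optimality of $a$ for $x_a$ gives $v_s-c_s\le0$ at $(x_a,a,\mu(s))$. By concavity the same holds at action $s$, so $\phi(x_a,s,\mu(s))\ge0$. Symmetrically, optimality of $b$ for $x_b$ gives $\phi(x_b,s,\mu(s))\le0$. ∎

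## D Proof of Lemma 2

Say that $(x^+,x^-)$ is an *inversion* if $x^+>x^-$ and $x^+$ hires at a strictly lower action than $x^-$. If the equilibrium is not positively assortative, an inversion exists. Let $\delta>0$ be the supremum of $x^+-x^-$ over all inversions.

Choose inversions with $x_n^+-x_n^-\ge\delta-1/n$, at actions $s_n<s'_n$. By the definition of $\delta$, any receiver who hires strictly between these actions lies in
$$I_n=[x_n^--1/n,\ x_n^++1/n].$$
Thus, for $s\in(s_n,s_n')$, the receivers $x_a$ and $x_b$ of Lemma 1 can be taken in $I_n$. If $a=s_n$ we take $x_a=x_n^+$, and if $b=s_n'$ we take $x_b=x_n^-$.

The Lipschitz function $P(x_n^+,\cdot)-P(x_n^-,\cdot)$ on $[s_n,s_n']$ is at least $\Pi(x_n^+)-\Pi(x_n^-)$ at $s_n$ and at most that number at $s_n'$. Its derivative is therefore non-positive on a set of positive measure. Pick a point $\hat s_n$ in this set at which part 3 of Lemma 1 holds.

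Along a subsequence, $\hat s_n$, $\mu(\hat s_n)$, $\mu'(\hat s_n)$ and the four receiver types converge. Call the limits $s$, $z$, $\lambda$ and $x^+,x^-,x_a,x_b\in X$. Then $x^+-x^-=\delta$ and $x_a,x_b\in[x^-,x^+]$. Suppressing the arguments $(s,z)$, Lemma 1 gives
$$\phi^+(x_b)\le\lambda\le\phi(x_a),$$
$$v_z(x^+)\,[\lambda-\phi(x^+)]+v_z(x^-)\,[\phi(x^-)-\lambda]\le0.$$
By (3), $\phi(x^+)\le\phi^+(x_b)$ and $\phi(x^-)\ge\phi(x_a)$. Both brackets are therefore non-negative, so both vanish. Hence $\phi(x^-)=\phi(x^+)=\lambda\ge0$, which contradicts (3). ∎

## E Proof of Theorem 3

Part 3 follows from Lemma 2. The left side of (1) equals $-v_z^2\phi_x$, so (1) is equivalent to $\phi^+$ being non-increasing in $x$. It remains to prove sufficiency in part 1, and part 2, which implies necessity.

**Sufficiency.** Fix a market. Choose $\bar s>s_0$ such that $v+\kappa-c<-1$ for all $s\ge\bar s$. Let $\ell$ exceed $|v_{xz}|/v_z$ on $X^\circ\times[0,\bar s]\times Z^\circ$, and put
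$$f(x)=(2\bar s+1)\,e^{\ell(x-\min X^\circ)},\qquad v^\varepsilon=v+\varepsilon\,[f(x)s-s^2].$$
The pair $(v^\varepsilon,c)$ satisfies Assumption 3. For small $\varepsilon$ we have $v^\varepsilon\le v+1$, so all mutually acceptable contracts have $s<\bar s$ and lie in one bounded set.

The index of the perturbed market is
$$\phi^\varepsilon=\phi-\varepsilon\,\frac{f(x)-2s}{v_z}.$$
For $s\le\bar s$, the fraction is positive. It is also strictly increasing in $x$, because its logarithmic derivative is at least $\ell-v_{xz}/v_z>0$.

Suppose that $x<x'$ and $\phi^\varepsilon(x')\ge0$. Then $\phi(x')>0$, so $\phi(x)\ge\phi(x')$, and hence $\phi^\varepsilon(x)>\phi^\varepsilon(x')$. By Theorem 1 and Lemma 2, the perturbed market has a positively assortative equilibrium.

Let $\varepsilon\to0$ and apply Lemma 3. Every point of the limiting set $\Sigma$ is a limit of points of the perturbed sets. The limit equilibrium is therefore positively assortative.

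**Part 2.** Suppose that $x<x'$ and $\phi(x',s,z^*)>\phi^+(x,s,z^*)$. We first find an action $s^*$ with
$$0<\phi(x,s^*,z^*)<\phi(x',s^*,z^*). \tag{A2}$$
If $\phi(x,s,z^*)>0$, take $s^*=s$. Otherwise move to the largest action at which $\phi(x,\cdot,z^*)\le0$, which exists by Assumption 3(iii). At that action the index of $x$ is zero, while concavity keeps the index of $x'$ positive. A slightly larger action satisfies (A2).

Let $H$ put mass $1/2$ on each of $x$ and $x'$. Let $G$ be the uniform probability distribution on an interval of length $\varepsilon$ containing $z^*$, and let $s_0=s^*$. Choose $\kappa$ so that $v(\xi,s^*,y)+\kappa>c(s^*,z)$ for all $\xi,y,z$.

In any equilibrium, for all $\xi\in X$ and $z\in Z$,
$$U(z)+\Pi(\xi)\ \ge\ v(\xi,s^*,\mu(s^*))+\kappa-c(s^*,z)\ >\ 0. \tag{A3}$$
There cannot be unmatched agents on both sides. Since the masses are equal, all agents match.

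At $(\xi,s,z)\in\Sigma$, the left side of (A3) equals $v(\xi,s,z)+\kappa-c(s,z)$. Hence, for a constant $C$ independent of $\varepsilon$,
$$v(\xi,s,z)-c(s,z)\ \ge\ v(\xi,s^*,z)-c(s^*,z)-C\varepsilon.$$
By (A2), there is $\theta>0$ such that $v_s-c_s\le-\theta$ at $(\xi,s^*,z)$ for all small $\varepsilon$. Concavity then gives $s-s^*\le C\varepsilon/\theta$.

For small $\varepsilon$, the inequalities (A2) therefore hold at every $z\in Z$ and every action in the convex hull of the used actions. This is condition (3) for the reversed order on $X$. By Lemma 2, the equilibrium is negatively assortative. Receiver $x'$ hires the lower half of the senders, so the equilibrium is not positively assortative. ∎

## F Proof of Theorem 4

If $x$ hires at $s$ and $x'>x$, then $\Pi(x')\ge P(x',s)>\Pi(x)\ge0$. The matched receivers are thus an upper portion of $H$. By Lemma 1, the matched senders are an upper portion of $G$.

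Let $x(q)$ and $z(q)$ be the types at rank $q$, measured by mass from the top. A positively assortative equilibrium with matched mass $m$ pairs $x(q)$ with $z(q)$ for almost every $q\in(0,m)$.

Take two such equilibria and mark the second by tildes. Suppose that $m>\tilde m$. For almost every $q\in(\tilde m,m)$, the pair $(x,z)=(x(q),z(q))$ is matched at some action $s$ in the first equilibrium and has $\tilde U(z)=\tilde\Pi(x)=0$.

We have $\tilde\mu(s)>z$. This follows from Lemma 1 if $\tilde m>0$. If $\tilde m=0$, then $\tilde U=0$ and $\tilde\mu=\bar z$. Also $\tilde\tau(s)\le c(s,z)$. Therefore
$$\tilde P(x,s)>v(x,s,z)+\kappa-c(s,z)=U(z)+\Pi(x)\ge0,$$
contradicting $\tilde\Pi(x)=0$. By symmetry $m=\tilde m$, so the two equilibria pair types identically. If $m=0$, then $U=\tilde U=0$ and we are done.

Otherwise $\mu(s_0)=\tilde\mu(s_0)=z_\ell$. Suppose that $\mu(s)>\tilde\mu(s)$. Since $\mu(s)>z_\ell$, the first equilibrium has a used action weakly below $s$. Since $\tilde\mu(s)<\bar z$, the second has one weakly above $s$.

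For almost every such $s$, Lemma 1 provides a partner $x_a$ of type $\mu(s)$ and a partner $\tilde x_b$ of type $\tilde\mu(s)$. The common matching is positively assortative, so $x_a\ge\tilde x_b$. Let $C$ be a Lipschitz constant of $\phi^+$ in $z$ over the relevant compact set. Then
$$\mu'(s)\le\phi^+(x_a,s,\mu(s))\le\phi^+(\tilde x_b,s,\mu(s))\le\tilde\mu'(s)+C\,[\mu(s)-\tilde\mu(s)].$$
Gronwall's inequality applied to $(\mu-\tilde\mu)^+$ gives $\mu\le\tilde\mu$. By symmetry the two functions are equal.

All but countably many matched types have a single preimage under $\mu$, so actions coincide almost everywhere. Lemma 1 gives $\tau'=\tilde\tau'$. If a positive mass of senders stays out, then $U(z_\ell)=\tilde U(z_\ell)=0$, and so $\tau(s_0)=c(s_0,z_\ell)=\tilde\tau(s_0)$. The last assertion follows from Theorem 3. ∎

## G Proof of Theorem 5

We first prescribe the differences in payoffs between the two equilibria, and then build a surplus function consistent with both. Put
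$$D(z)=\tfrac52+3z-\tfrac32z^2-2z^3,\qquad d(z)=D'(z)=3(1+z)(1-2z),$$
$$\Gamma(x)=D(x)+1-\tfrac18(1+x)^5 .$$
Then $D(-1)=d(-1)=0$. Also $d>0$ on $(-1,\frac12)$ and $d<0$ on $(\frac12,1]$.

**Step 1.** *There are smooth positive functions $a_1,a_2,a_3$ on $[-1,1]^2$ such that*
$$a_1\,(x-z)^2-a_2\,(x+z)^2-a_3\,\big(1-e^{-d(z)}\big)=D(z)-\Gamma(x). \tag{A4}$$

At a fixed $(x,z)$, this is one linear equation in $(a_1,a_2,a_3)$. It has a positive solution if two coefficients have strictly opposite signs. It also has one if the right side is nonzero and some coefficient has the same strict sign. The following cases exhaust the square.

- If $x\ne\pm z$, the first two coefficients have opposite signs.
- If $x=z>\frac12$, the second coefficient is negative and the third is positive.
- If $x=z\le\frac12$, the right side is $\frac18(1+z)^5-1\le\frac{243}{256}-1<0$. The second coefficient is negative unless $z=0$, in which case the third is negative.
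- If $x=-z\neq0$ and $-1<z<\frac12$, the first coefficient is positive and the third is negative.
- If $x=-z$ and $z\ge\frac12$, the first coefficient is positive and the right side is at least $6z-4z^3-1\ge1$.
- If $(x,z)=(1,-1)$, the first coefficient is positive and the right side equals $1$.

Some coefficient is nonzero at every point. Holding the other two unknowns constant and solving for the remaining one extends each pointwise solution to a smooth positive solution on a neighborhood. Since (A4) is linear, a smooth partition of unity combines these local solutions into a global one.

**Step 2: the primitives.** Fix $C>\max|\Gamma|$ and $\theta>1+\max a_3$. Let $\Lambda>\max|d'|$ be a constant to be chosen. Define
$$\sigma_+(z)=\Lambda(1+z),\qquad U_+(z)=\tfrac12\Lambda(1+z)^2,\qquad \Pi_+(x)=C,$$
$$\sigma_-=\sigma_+-d,\qquad U_-=U_+-D,\qquad \Pi_-=C+\Gamma.$$
Both $\sigma_+$ and $\sigma_-$ are strictly increasing and vanish at $-1$. Moreover $U_\pm(z)=\int_{-1}^z\sigma_\pm\ge0$ and $\Pi_\pm>0$.

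Set $c(s,z)=\theta(e^s-1)-sz$ and $v=c+w$, where
$$w(x,s,z)=C+U_+(z)-a_1(x,z)(x-z)^2-a_3(x,z)\big(e^{s-\sigma_+(z)}-1\big).$$
The surplus $w$ is strictly concave and decreasing in $s$, and it tends to $-\infty$ uniformly. We have $c_z=-s$, $c_s>0$, and
$$v_s\ge(\theta-1-\max a_3)\,e^s>0.$$

Writing $\rho=s-\sigma_+(z)$, we compute
$$v_z=-\rho+(\Lambda a_3-\partial_za_3)\,e^\rho+\partial_z\big[a_3-a_1(x-z)^2\big].$$
The last term is bounded in absolute value by a constant $R$ that does not depend on $\Lambda$. Let $Q=\Lambda\min a_3-\max|\partial_za_3|$. When $Q>0$, the minimum of $Qe^\rho-\rho$ over $\rho\in\mathbb R$ is $1+\log Q$. Hence $v_z\ge1+\log Q-R$, which is positive for large $\Lambda$. Fix such a $\Lambda$. Then Assumption 3 holds.

**Step 3: the two equilibria.** The definition of $w$ and equation (A4) give
$$U_+(z)+\Pi_+(x)-w(x,\sigma_+(z),z)=a_1(x,z)\,(x-z)^2,$$
$$U_-(z)+\Pi_-(x)-w(x,\sigma_-(z),z)=a_2(x,z)\,(x+z)^2. \tag{A5}$$

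Fix either sign. The reservation reaction $U_\pm(z)+\theta(e^s-1)-sz$ is strictly convex in $z$, with derivative $\sigma_\pm(z)-s$. Thus $A(\sigma_\pm(z))=\{z\}$, and $A(s)=\{1\}$ for $s>\sigma_\pm(1)$. These two cases cover all $s\ge0$.

A receiver $x$ who hires at $\sigma_\pm(z)$ earns $w(x,\sigma_\pm(z),z)-U_\pm(z)$. By (A5), this is at most $\Pi_\pm(x)$, with equality exactly when $x=\pm z$. At $s>\sigma_\pm(1)$ he earns $w(x,s,1)-U_\pm(1)$, which is strictly less than $\Pi_\pm(x)$ because $w$ is decreasing in $s$.

Let $\gamma_\pm$ be the image of $G$ under $z\mapsto(\pm z,\sigma_\pm(z),\delta_z)$. Both populations are fully matched, so (E1) holds. The preceding inequalities give (E2) and (E3), and they show that each receiver has a unique optimal partner. Finally, $U_\pm(-1)=0$. ∎
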